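# A practicable robust counterpart formulation for non-concave decomposable functions: A cube-root tightness guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust optimization problems generally become hard when costs are not concave in the uncertain parameters. Delage, Gianoli and Sansò studied costs that are sums of $n$ terms, each subject to its own nonnegative deviation, and obtained a small convex reformulation when every term is affine in that deviation. In this paper, a term need only be convex in its decision, and nondecreasing and upper semicontinuous in its deviation. The deviations may range over any compact convex subset of the nonnegative orthant. We show that one extra variable and one threshold per term give a conservative formulation whose value is at most the worst-case cost under deviations magnified by $3\lceil n^{1/3}\rceil+1$. Earlier techniques for general sets give order $\sqrt n$. The formulation is exact for terms that are concave in the deviation, needs three cost curves per term when they are convex, and can be discretized otherwise. The thresholds depend only on the uncertainty set. They are explicit for permutation-invariant sets, but their one-time computation is not polynomial in general. We also prove that valid convex side constraints of polynomial description length cannot improve the order $n^{1/3}$. Moreover, no deterministic method using polynomially many precomputed bits and support function evaluations can beat order $(n/\log n)^{1/3}$.

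**Key Words:** Robust optimization, non-concave uncertainty, decomposable functions, tightness factor, preprocessing

## 1 Introduction

Much of the appeal of robust optimization (RO) lies in the fact that a worst case over infinitely many scenarios can often be written as a small convex program. Such a reformulation is derived once for an uncertainty set and then reused as costs and constraints change. The standard derivation requires concavity in the uncertain parameters, which queueing delays, overflow penalties and many other costs lack.

Delage et al. (2015) addressed this difficulty for decomposable problems
$$\min_{x\in\mathcal X}\ \max_{\xi\in\mathcal U_\xi}\ \sum_{i=1}^n h_i(x_i,\xi), \tag{1}$$
whose inner problem they showed to be NP-hard. They measure how far each cost curve $f$ strays from its nominal form by a deviation $\mathcal D_i(f)$, and replace (1) with
$$\min_{x\in\mathcal X}\ \max_{\alpha\in\mathcal U}\ \sum_{i=1}^n F_i(x_i,\alpha_i),\qquad F_i(x_i,s):=\sup_{f:\,\mathcal D_i(f)\le s}f(x_i), \tag{2}$$
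where $\mathcal U\subseteq\mathbb R^n_+$ is convex. Their central result (Proposition 3.2 of their report) treats $\mathcal U\subseteq[0,1]^n$ and one particular measure, for which $F_i(x_i,s)=(1-s)\hat f_i(x_i)+sf_i^+(x_i)$ interpolates between a nominal and an upper curve. This Practicable Robust Counterpart (PRC) is equivalent to
$$\min_{x\in\mathcal X,y,z}\ \sum_i y_i+\delta^*(z|\mathcal U)\quad\text{subject to}\quad y_i\ge\hat f_i(x_i),\quad y_i+z_i\ge f_i^+(x_i)\quad\forall i, \tag{3}$$
where $\delta^*(z|\mathcal U):=\sup_{\alpha\in\mathcal U}z^T\alpha$ is the support function.

The affine form comes at a price, since every nonlinear effect must be absorbed into $\mathcal U$. The set that they propose for this purpose is the convex hull of a nonlinear image of $\mathcal U_\xi$. It may be intractable, and they give no bound on the loss caused by using a simpler set.

In this paper, we let $F_i$ be nonlinear in the deviation and keep $\mathcal U$ general. Following a common practice (see Ben-Tal et al. (2009)), we judge a conservative approximation by its *tightness factor*. This is the amount by which deviations must be magnified for the true worst-case cost to reach the approximate one. Our formulation adds to (3) a budget on the number of deviations that exceed well-chosen thresholds. The budget is redundant in problem (2), yet it changes the order of accuracy of the convex relaxation.

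We assume that $\mathcal U$ is compact and convex, and that each $F_i$ is finite, convex in $x_i$ and upper semicontinuous in $s$. Our contributions are the following.

1. We extend (3) to a conservative formulation with tightness factor $3\lceil n^{1/3}\rceil+1$. It contains a single copy of $\delta^*(\cdot|\mathcal U)$ and remains exact in the setting of Delage et al. To our knowledge, this is the first factor of smaller order than $\sqrt n$ for general convex sets. The thresholds are computed offline from $\mathcal U$, which in general takes superpolynomial effort.
2. We describe how magnification trades against error in value. A magnification $O(\rho)$ and a factor $O(\lambda)$ on the cost in excess of the nominal cost can be achieved together whenever $\rho^3\lambda^2\ge n$. If excess costs grow with order at most $p$, we obtain the factor $O(n^{(p-1)/(2p-1)})$ with no magnification.
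3. We prove unconditional lower bounds. The trade-off is optimal up to constants among relaxations that add valid convex side constraints of polynomial description length. Both results of item 2 are optimal up to logarithmic factors among deterministic methods that use polynomially many precomputed bits and support function evaluations.

Section 2 reviews earlier work. Section 3 presents the formulation and its guarantees, and Section 4 gives the lower bounds. Section 5 contains two examples, one of them on network congestion. Section 6 concludes.

**Remark 1** Our guarantees compare the formulation with problem (2). Suppose that each $h_i$ depends continuously on its own block of parameters $\xi_i$, and that $\mathcal U_\xi$ consists of the $\xi$ with $\|\xi_i-\hat\xi_i\|\le\alpha_i$ for all $i$, for some $\alpha\in\mathcal U$. Then (1) coincides with (2) for $F_i(x_i,s)=\max\{h_i(x_i,\xi_i):\|\xi_i-\hat\xi_i\|\le s\}$, and the guarantees apply to (1) itself. When terms share parameters, we do not bound the loss incurred in passing from (1) to (2).

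## 2 Related work

For costs that are concave in the uncertain parameters, Ben-Tal et al. (2015) derive exact counterparts from Fenchel duality. A non-concave decomposable cost can be brought into their framework by replacing each term with its concave envelope. The error is small when $\mathcal U$ has few coupling constraints (Aubin and Ekeland (1976)). For general sets, the tightness factor of this approach is of order $\sqrt n$, as Proposition 3.3 and Section 5.1 show.

Other work exploits additional structure. Ardestani-Jaafari and Delage (2016) study sums of piecewise linear functions, and Adelhütte and Liers (2023) study nonlinear versions of the budget of Bertsimas and Sim (2004). Bertsimas et al. (2023) develop conservative approximations for costs that are convex in the parameters. Knapsack-type problems involving a symmetric norm are treated in Deng et al. (2022) and Aleman Espinosa et al. (2026).

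The closest results for general convex sets come from two-stage RO. Following the $O(\sqrt n)$ bound of Bertsimas and Goyal (2012), Ben-Tal et al. (2020) dominate a down-monotone convex set by a simplex contained in an $O(\sqrt n)$ multiple of it. Their construction also uses thresholds and is computed offline, by mixed integer programming. Enumerating the vertices of the simplex gives the same factor for costs that are convex and nondecreasing in the deviations. They also show that dominating sets with polynomially many extreme points cannot beat $\sqrt n$. We avoid this obstacle by keeping $\mathcal U$ in the model through its support function.

Square-root bounds are also familiar in oracle models (Goemans et al. (2009), Svitkina and Fleischer (2011)). Our oracle lower bound builds on the hidden-set technique of these papers. Feige and Jozeph (2014) showed that unbounded preprocessing can improve approximation ratios. Bazzi et al. (2019) deduced from their work a linear-size linear program that approximates weighted independent set within $O(\sqrt n)$. The endpoint $\lambda\approx\sqrt n$ of our trade-off is analogous to that result. Counting arguments against small formulations were used by Rothvoß (2013).

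Finally, our thresholds come from social choice, with cost terms as voters and scenarios as candidates. They are related to the stable lotteries of Cheng et al. (2019). For finitely many scenarios, their existence is essentially contained in Section 3 of Song et al. (2025). We include a direct proof for compact sets, but claim no novelty for the underlying idea. What is new is the gain obtained by combining these thresholds with the support function, together with the cube-root lower bounds.

## 3 A thresholded practicable robust counterpart formulation

Throughout, $\mathcal X$ is convex and $\mathcal U\subseteq\mathbb R^n_+$ is nonempty, compact and convex. We let $m_i:=\max_{\alpha\in\mathcal U}\alpha_i$. For $x\in\mathcal X$ and $s\in[0,m_i]$, the function $F_i(x_i,s)$ is finite, convex in $x_i$, and nondecreasing and upper semicontinuous in $s$. Monotonicity is automatic in problem (2). For $\rho\ge0$, define
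$$H_\rho(x):=\max_{\alpha\in\mathcal U}\sum_i F_i\big(x_i,\min\{\rho\alpha_i,m_i\}\big).$$
Thus $H_0$ is the nominal cost and $H_1$ is the objective of problem (2).

**Definition 3.1** *For $\rho,\lambda\ge1$, a function $\Psi$ is $(\rho,\lambda)$-tight if*
$$H_1(x)\le\Psi(x)\le H_0(x)+\lambda\big(H_\rho(x)-H_0(x)\big)\qquad\forall x\in\mathcal X.$$

A tightness factor of $\rho$ corresponds to $\lambda=1$.

We will often use the convex set $\mathcal U^\downarrow:=\{v\ge0: v\le\alpha\text{ for some }\alpha\in\mathcal U\}$. It contains $0$, each $m_ie_i$, and hence $m/n$. It satisfies $a\,\mathcal U^\downarrow+b\,\mathcal U^\downarrow=(a+b)\,\mathcal U^\downarrow$ for $a,b\ge0$. By monotonicity,
$$\sum_iF_i(x_i,\min\{v_i,m_i\})\le H_\rho(x)\qquad\forall v\in\rho\,\mathcal U^\downarrow. \tag{4}$$

**Definition 3.2** *Given $\Gamma\in\{1,\dots,n\}$, a vector of thresholds $\beta$ with $0\le\beta\le m$ is $\Gamma$-balanced if*

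*(i) every $\alpha\in\mathcal U$ satisfies $\alpha_i>\beta_i$ for at most $\Gamma$ indices $i$;*

*(ii) some random vector $W$ with values in $\mathcal U$ satisfies $\mathbb P(W_i\ge\beta_i)\ge\Gamma/n$ for all $i$.*

The first condition asks that the thresholds be high, and the second that they be low. Both can always be met, as we prove in Appendix A.

**Proposition 3.1** *For every $\Gamma\in\{1,\dots,n\}$, there exist $\Gamma$-balanced thresholds.*

Given such thresholds, the Thresholded Practicable Robust Counterpart (TPRC) is
$$\begin{aligned}\underset{x\in\mathcal X,\,y,\,z,\,u\ge0}{\text{minimize}}\quad&\sum_iy_i+\delta^*(z|\mathcal U)+\Gamma u\\ \text{subject to}\quad&y_i+sz_i+u\,\mathbf 1\{s>\beta_i\}\ge F_i(x_i,s)\qquad\forall s\in[0,m_i],\ \forall i,\end{aligned} \tag{5}$$
with $y,z\in\mathbb R^n$ and $u\in\mathbb R$. This is a convex problem. We write $\Phi(x)$ for its infimum when $x$ is fixed, and $\Phi^0(x)$ for the infimum when, in addition, $u=0$. The bound $\Phi^0$ needs no thresholds and is the one obtained from concave envelopes.

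### 3.1 Computational complexity of the TPRC formulation

Problem (5) is semi-infinite, but it can be replaced by a finite problem not much larger than (3).

**Proposition 3.2**

1. *If every $F_i(x_i,\cdot)$ is convex on $[0,m_i]$, the constraints of problem (5) are equivalent to*
$$y_i\ge F_i(x_i,0),\qquad y_i+\beta_iz_i\ge F_i(x_i,\beta_i),\qquad y_i+m_iz_i+u\ge F_i(x_i,m_i)\qquad\forall i. \tag{6}$$
2. *In general, for $\epsilon\in(0,1/2]$, there are explicit functions $\tilde F_i$ satisfying our assumptions for which problem (5) reduces to $O(n\epsilon^{-1}\log(n/\epsilon))$ constraints. Any bound that is $(\rho,\lambda)$-tight for $\tilde F$ is $((1+\epsilon)^3\rho,\lambda)$-tight for $F$.*

In the convex case, the two curves of the PRC formulation are thus joined by a single intermediate curve.

**Proof of Proposition 3.2:** An affine function dominates a convex function on an interval if it does so at the endpoints. Apply this to $y_i+sz_i$ on $[0,\beta_i]$ and, using $u\ge0$, to $y_i+sz_i+u$ on $[\beta_i,m_i]$. This shows that (6) is sufficient. It is also necessary, its last inequality being redundant when $\beta_i=m_i$.

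For the second claim, leave terms with $m_i=0$ unchanged. For the others, take a grid $0=s_0<s_1<\dots<s_J=m_i$ with $s_1\le\epsilon m_i/n$ and $s_{j+1}=(1+\epsilon)s_j$ for $1\le j<J$. Put $s_{J+1}:=m_i$. Let $\tilde F_i(x_i,s_j):=F_i(x_i,s_{j+1})$, and interpolate linearly in $s$. By the argument above, the constraints need only be imposed at the grid points and at $\beta_i$.

For $s\in[s_j,s_{j+1}]$ we have
$$F_i(x_i,s)\le\tilde F_i(x_i,s)\le F_i(x_i,s_{j+2}),\qquad s_{j+2}\le(1+\epsilon)^2s+(1+\epsilon)\epsilon\, m_i/n.$$
Hence $\tilde H_0\ge H_0$ and $\tilde H_1\ge H_1$. Since $m/n\in\mathcal U^\downarrow$, inequality (4) gives $\tilde H_\rho\le H_{(1+\epsilon)^3\rho}$. Therefore $\lambda\tilde H_\rho-(\lambda-1)\tilde H_0\le\lambda H_{(1+\epsilon)^3\rho}-(\lambda-1)H_0$. $\square$

### 3.2 Descriptive power of the TPRC formulation

We say that the costs *grow with order at most* $p\ge1$ if
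$$F_i(x_i,cs)-F_i(x_i,0)\le c^p\big(F_i(x_i,s)-F_i(x_i,0)\big)$$
whenever $c\ge1$ and $0\le cs\le m_i$. Polynomials in $s$ of degree at most $p$ with nonnegative coefficients are an example. The following is our main result.

**Proposition 3.3** *Under the assumptions of this section, let $\beta$ be $\Gamma$-balanced, and let $\kappa$ and $\lambda$ be positive integers.*

1. *We have $\Phi\ge H_1$, with equality if every $F_i(x_i,\cdot)$ is concave on $[0,m_i]$.*
2. *If $\kappa^3\lambda^2\ge n$ and $\Gamma=\min\{\kappa\lambda,n\}$, then $\Phi$ is $(3\kappa+1,\lambda)$-tight. In particular, for $\Gamma=\lceil n^{1/3}\rceil$,*
$$H_1(x)\le\Phi(x)\le H_{3\lceil n^{1/3}\rceil+1}(x)\qquad\forall x\in\mathcal X.$$
3. *If the costs grow with order at most $p$ and $\Gamma=\lceil n^{(p-1)/(2p-1)}\rceil$, then $\Phi$ is $(1,3\Gamma+1)$-tight.*
4. *If $\kappa^2\lambda\ge n$, then the threshold-free bound $\Phi^0$ is $(2\kappa,\lambda)$-tight.*

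Item 1 recovers the exactness result of Delage et al., and item 4 is included for comparison.

The proof views (5) as the problem faced by an adversary who may randomize, as long as the mean deviation lies in $\mathcal U$. We imitate this adversary with a sum of genuine scenarios. Outcomes that are not much larger than their mean are covered by magnifying the mean. Larger outcomes below the threshold are rare, so a few copies of $W$ cover them. Outcomes above the threshold are few, so they can be covered one at a time. Each of the three parts costs about $n^{1/3}$.

**Proof of Proposition 3.3:** Fix $x\in\mathcal X$.

*Step 1: the dual problem.* We claim that
$$\Phi(x)=\max_S\Big\{\sum_i\mathbb E\,F_i(x_i,S_i)\ :\ \mathbb E\,S\in\mathcal U,\ \ \sum_i\mathbb P(S_i>\beta_i)\le\Gamma\Big\}, \tag{7}$$
where $S$ ranges over finitely supported random vectors in the box $\prod_i[0,m_i]$.

For $v$ in this box, let $G(v):=\sum_iF_i(x_i,v_i)$ and $c(v):=|\{i:v_i>\beta_i\}|$. Let $K$ be the closure of the bounded set of all triples $(v,c(v),G(v))$. Its convex hull $C$ is compact. Eliminating $y$ from (5) gives
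$$\Phi(x)=\inf_{z,\,u\ge0}\ \max_{(v,r,w)\in C,\ \alpha\in\mathcal U}\ \big[w+z^T(\alpha-v)+u(\Gamma-r)\big].$$
The bracket is affine in each group of variables, both domains are convex, and the maximum is over a compact set. The minimax theorem (Sion (1958)) therefore allows us to exchange the two operations:
$$\Phi(x)=\max\{w:(v,r,w)\in C,\ v\in\mathcal U,\ r\le\Gamma\}.$$
Every feasible $S$ in (7) gives a feasible triple with the same value. Conversely, $c$ is lower semicontinuous and $G$ is upper semicontinuous, so every $(v,r,w)\in K$ satisfies $c(v)\le r$ and $G(v)\ge w$. Writing a feasible triple as a finite convex combination of points of $K$ thus gives a feasible $S$ with at least the same value. This proves (7). Taking $\beta=m$ gives the same formula for $\Phi^0$, without the last constraint.

*Step 2: item 1.* By condition (i), every constant $S=\alpha\in\mathcal U$ is feasible in (7). Hence $\Phi^0\ge\Phi\ge H_1$. In the concave case, Jensen's inequality gives $\Phi^0\le H_1$.

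*Step 3: two observations.* From now on, $S$ is optimal in (7), and
$$\bar\alpha:=\mathbb E\,S,\qquad q_i:=\mathbb P(S_i>\beta_i),\qquad g_i(s):=F_i(x_i,\min\{s,m_i\})-F_i(x_i,0).$$

First, suppose that a random vector $A$ with values in $\rho\,\mathcal U^\downarrow$ satisfies
$$\mathbb P(A_i\ge s)\ge\mathbb P(S_i\ge s)/\lambda\qquad\forall s\in(0,m_i],\ \forall i. \tag{8}$$
For $t>0$, the set $\{s\ge 0:g_i(s)\ge t\}$ is either empty or a closed half-line starting in $(0,m_i]$. Integrating over $t$ gives $\mathbb E\,g_i(S_i)\le\lambda\,\mathbb E\,g_i(A_i)$. By (4),
$$\Phi(x)-H_0(x)=\sum_i\mathbb E\,g_i(S_i)\le\lambda\big(H_\rho(x)-H_0(x)\big).$$

Second, any $\pi\in[0,1]^n$ with $\sum_i\pi_i\le\kappa$ is a convex combination of $0/1$ vectors with at most $\kappa$ ones. Since $m_ie_i\in\mathcal U^\downarrow$, there is a random vector $Z(\pi)$ with values in $\kappa\,\mathcal U^\downarrow$ whose $i$-th coordinate equals $m_i$ with probability at least $\pi_i$.

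*Step 4: item 2.* Let $W^1,\dots,W^\kappa$ be independent copies of $W$. Since $\sum_iq_i\le\Gamma\le\kappa\lambda$, we may define
$$A:=(\kappa+1)\bar\alpha+W^1+\dots+W^\kappa+Z(q/\lambda)\ \in\ (3\kappa+1)\,\mathcal U^\downarrow.$$
We verify (8) in three cases.

- If $s\le(\kappa+1)\bar\alpha_i$, then $\mathbb P(A_i\ge s)=1$.
- If $s>\beta_i$, then $\mathbb P(A_i\ge s)\ge q_i/\lambda\ge\mathbb P(S_i\ge s)/\lambda$.
- If $(\kappa+1)\bar\alpha_i<s\le\beta_i$, then $\mathbb P(S_i\ge s)\le1/(\kappa+1)$ by Markov's inequality. Put $\theta:=\Gamma/n$. For either value of $\Gamma$, our assumptions give $\kappa\theta\ge1/(\kappa\lambda)$. Condition (ii) and the inequality $(1-\theta)^\kappa\le1/(1+\kappa\theta)$ then yield
$$\mathbb P(A_i\ge s)\ge1-(1-\theta)^\kappa\ge\frac{\kappa\theta}{1+\kappa\theta}\ge\frac1{\kappa\lambda+1}\ge\frac1{(\kappa+1)\lambda}.$$

*Step 5: item 3.* Let $a:=n^{1/(2p-1)}$ and $\Delta:=H_1(x)-H_0(x)$. If $\bar\alpha_i>0$ and $s\le\min\{a\bar\alpha_i,m_i\}$, monotonicity and the growth condition give
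$$g_i(s)\le\big(1+a^{p-1}s/\bar\alpha_i\big)\,g_i(\bar\alpha_i).$$
Splitting according to whether $S_i\le a\bar\alpha_i$, $a\bar\alpha_i<S_i\le\beta_i$ or $S_i>\beta_i$, we obtain
$$\mathbb E\,g_i(S_i)\le(1+a^{p-1})\,g_i(\bar\alpha_i)+g_i(\beta_i)/a+q_i\,g_i(m_i).$$
This also holds if $\bar\alpha_i=0$, because then $S_i=0$.

By (4), we have $\sum_ig_i(\bar\alpha_i)\le\Delta$ and $g_i(m_i)\le\Delta$. By condition (ii), $(\Gamma/n)\sum_ig_i(\beta_i)\le\mathbb E\sum_ig_i(W_i)\le\Delta$. Since $a^{p-1}\le\Gamma$ and $n/a=a^{2p-2}\le\Gamma^2$,
$$\Phi(x)-H_0(x)\le\Big(1+a^{p-1}+\frac n{a\Gamma}+\Gamma\Big)\Delta\le(3\Gamma+1)\Delta.$$

*Step 6: item 4.* Let $S$ now be optimal for $\Phi^0$, and put $\pi_i:=1/(\kappa\lambda)$, so that $\sum_i\pi_i\le\kappa$. The vector $A:=\kappa\,\mathbb E\,S+Z(\pi)$ lies in $2\kappa\,\mathcal U^\downarrow$ and satisfies (8) by Markov's inequality. The first observation of Step 3 applies unchanged. $\square$

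Since these bounds hold for every $x$, they pass directly to optimal decisions.

**Corollary 3.1** *Let $\tilde x$ minimize $\Phi$ over $\mathcal X$. If $\Gamma=\lceil n^{1/3}\rceil$, then $H_1(\tilde x)\le\inf_{x\in\mathcal X}H_{3\Gamma+1}(x)$. In the setting of item 3, if nominal costs are nonnegative, then $H_1(\tilde x)$ is at most $3\Gamma+1$ times the optimal value of problem (2).*

### 3.3 Selecting the thresholds

The thresholds depend neither on the costs nor on $\mathcal X$, so they are computed once for each pair $(\mathcal U,\Gamma)$. The following two recipes are proved in Appendix B.

**Proposition 3.4**

1. *If $\mathcal U$ is invariant under permutations of the coordinates and $\Gamma<n$, then the thresholds $\beta_i:=\delta^*(e_1+\dots+e_{\Gamma+1}|\mathcal U)/(\Gamma+1)$ are $\Gamma$-balanced.*
2. *For general $\mathcal U$ and $\Gamma\le n/2$, given $m$, one can compute thresholds for which item 2 of Proposition 3.3 holds with $35\kappa+1$ in place of $3\kappa+1$. The computation uses $n^{O(\Gamma)}$ arithmetic operations and tests of membership in $\mathcal U^\downarrow$.*

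For $\Gamma=\lceil n^{1/3}\rceil$, the general recipe takes $\exp(O(n^{1/3}\log n))$ steps. Item 3 of Proposition 4.2 below shows that a deterministic method starting from the support function alone needs $\exp(\Omega(n^{1/3}))$ evaluations to reach a factor $O(n^{1/3})$.

## 4 Limits on the accuracy of tractable formulations

Our lower bounds use $\mathcal X=\mathbb R^n_+$ and $F_i(x_i,s)=x_i\,g(s)$. The function $g$ is either the *hinge cost* $(2s-1)^+$ or the *power cost* $s^p$. Both are convex, with $g(0)=0$ and $g(1)=1$. We write $\mathbf 1_B$ for the indicator vector of a set $B$, and $[k]$ for $\{1,\dots,k\}$. For the hinge cost, if $\alpha=\alpha'+\alpha''$ with $0\le\alpha'_i\le1/(2\rho)$ and $\alpha''_i\ge0$ for all $i$, then
$$\sum_{i\in B}g(\rho\alpha_i)\le2\rho\sum_{i\in B}\alpha''_i. \tag{9}$$

### 4.1 Other side constraints

By (7), the TPRC formulation adds one linear constraint on the marginal distributions of $S$. It is natural to ask whether more constraints would do better.

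Call a *side constraint* any convex set $Q$ of $n$-tuples of finitely supported distributions on $\mathbb R_+$. It is *valid* for $\mathcal U$ if, for each $\alpha\in\mathcal U$, it contains the tuple of point masses at $\alpha_1,\dots,\alpha_n$. Let $\Phi_Q$ be the supremum in (7) when the last constraint is replaced by the requirement that the marginals of $S$ lie in $Q$. This covers linear and semidefinite constraints on the marginals, with auxiliary variables allowed.

**Proposition 4.1** *Let $d\ge1$ be an integer, and let $\rho,\lambda\ge1$ satisfy $48d^2\rho^3\lambda^2\le n$. Suppose that, for every polytope $\mathcal U\subseteq[0,1]^n$ with all $m_i=1$, a family $\mathcal Q$ contains a valid side constraint $Q$ such that $\Phi_Q$ is $(\rho,\lambda)$-tight for the hinge cost. Then $\log_2|\mathcal Q|\ge(n/4)^{d/3}$.*

If side constraints are encoded with $n^c$ bits, taking $d>3c$ shows that $\rho^3\lambda^2=\Omega(n)$, with a constant depending on $c$. The TPRC formulation attains this order with $O(n\log n)$ bits. Indeed, one may round each $\beta_i$ up to a multiple of $1/n$ and add $m/n$ to $A$ in Step 4, which raises the magnification by one.

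**Proof of Proposition 4.1:** Let $\ell:=\lceil2\rho\rceil\le3\rho$, so that $\sqrt{n/\ell}\ge4d\rho\lambda$. By Bertrand's postulate, there is a prime $k$ with $\frac12\sqrt{n/\ell}<k\le\sqrt{n/\ell}$. Then $k>2d\rho\lambda$, $k\ge\ell$ and $4k^3>n$.

Label $k^2\ell$ of the coordinates by $\mathbb F_k\times[\ell]\times\mathbb F_k$. For each of the $J:=k^{d+1}$ polynomials $P$ of degree at most $d$ over $\mathbb F_k$, define
$$R(P,b):=\{(a,b,P(a)):a\in\mathbb F_k\},\qquad B_P:=\bigcup_{b\in[\ell]}R(P,b).$$
If $P'\ne P$, then $|R(P',b)\cap B_P|\le d$. For $\sigma\in\{0,1,\dots,\ell\}^J$, let $\mathcal U_\sigma$ be the convex hull of the box $[0,1/\ell]^n$, the unit vectors, and the vectors $\mathbf 1_{R(P,\sigma_P)}$ with $\sigma_P\ne0$.

Suppose that $|\mathcal Q|<(1+1/\ell)^J$. Then a single $Q$ serves more than $\ell^J$ vectors $\sigma$. Among these vectors, some coordinate $\sigma_P$ must take all $\ell+1$ values. By validity and convexity, $Q$ contains the marginals of $S:=\mathbf 1_{R(P,b)}$, where $b$ is uniform on $[\ell]$.

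Take a vector $\sigma$ served by $Q$ with $\sigma_P=0$, and let $x:=\mathbf 1_{B_P}$. Since $\mathbb E\,S\in[0,1/\ell]^n\subseteq\mathcal U_\sigma$, we have $\Phi_Q(x)\ge k$. On the other hand, each point of $\mathcal U_\sigma$ is the sum of a point of $[0,1/\ell]^n$ and a nonnegative vector whose entries on $B_P$ sum to at most $d$. By (9), $\lambda H_\rho(x)\le2d\rho\lambda<k$, which contradicts tightness. Therefore
$$\log_2|\mathcal Q|\ge J\log_2(1+1/\ell)\ge J/\ell\ge k^d\ge(n/4)^{d/3}.\qquad\square$$

### 4.2 General methods with preprocessing

We now drop all restrictions on the form of the approximation. An *$N$-method* first summarizes the polytope $\mathcal U$ in $N$ bits, using unlimited computation. A deterministic procedure then receives these bits and a decision $x$. It makes at most $N$ adaptive queries $z$, each answered with $\delta^*(z|\mathcal U)$ and a maximizer, and returns a number $\Psi(x)$. The method is $(\rho,\lambda)$-tight if $\Psi$ is so for every polytope $\mathcal U\subseteq\mathbb R^n_+$, whichever maximizers are returned.

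**Proposition 4.2** *Let $N\ge1$ and $d:=\lceil\ln(5N^2)\rceil$.*

1. *If an $N$-method is $(\rho,\lambda)$-tight for the hinge cost, then $\rho^3\lambda^2>n/(245d)$.*
2. *If an $N$-method is $(1,\lambda)$-tight for the power cost with $p\ge1$, then $\lambda\ge8^{-p}(n/d)^{(p-1)/(2p-1)}$.*
3. *If an $N$-method that ignores the summary is $(\rho,\lambda)$-tight for the hinge cost, then $\rho^2\lambda>n/(15d)$.*

For polynomial $N$ and fixed $p$, these three bounds match items 2, 3 and 4 of Proposition 3.3 up to logarithmic factors. The last one adapts the argument of Svitkina and Fleischer (2011). The proof is given in Appendix C.

## 5 Two illustrative examples

### 5.1 The value of thresholds

Let $n\ge4$, and let $\mathcal U$ be the convex hull of $0$, the unit vectors and $\mathbf 1/\sqrt n$. This set describes either one large incident or a small disturbance of every term. Take the hinge cost and $x=\mathbf 1$, so that $H_1(x)=1$.

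The concave envelope of $g$ on $[0,1]$ is the identity, so $\Phi^0(x)=\sqrt n$. Evaluating the convex function $\sum_ig(\rho\alpha_i)$ at the vertices gives $H_\rho(x)\le2\rho-1<\sqrt n$ for $1\le\rho\le\sqrt n/2$. The tightness factor of the envelope approach is therefore at least $\sqrt n/2$.

For $\Gamma<n$, Proposition 3.4 gives $\beta_i=\max\{1/(\Gamma+1),1/\sqrt n\}\le1/2$. The point $y=z=0$, $u=1$ then satisfies (6), so $\Phi(x)\le\Gamma$. The general choice of budget lowers the bound from $\sqrt n$ to at most $\lceil n^{1/3}\rceil$, and $\Gamma=1$ gives the exact value.

### 5.2 Network congestion

In the case study of Delage et al. (2015), the congestion on link $i$ is proportional to
$$h_i(x_i,a_i,b_i)=\frac{(1+x_i)^{1+a_i}-1}{c_i-x_i-b_i},\qquad a_i=\hat a_i+\bar a_i\delta_i^a,\quad b_i=\hat b_i+\bar b_i\delta_i^b.$$
Here $\hat a_i,\bar a_i,\bar b_i\ge0$, the perturbations lie in $[-1,1]$, and $\|\delta^a\|_1+\|\delta^b\|_1\le B$. We consider flows with $0\le x_i<c_i-\hat b_i-\bar b_i$.

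Since $h_i$ is nondecreasing in both parameters, only nonnegative perturbations matter. Let $F_i(x_i,s)$ be the maximum of $h_i$ over $\delta_i^a,\delta_i^b\in[0,1]$ with $\delta_i^a+\delta_i^b\le s$. With $\mathcal U=\{\alpha\in[0,2]^n:\sum_i\alpha_i\le B\}$, problem (2) is exactly their robust routing problem, which the affine model only approximates.

For this set, the classical argument of Aubin and Ekeland (1976) gives much more than our general bound. Take an optimal $S$ in (7) and fix the supports of its marginals. Reoptimize the probabilities subject only to the $n$ normalizations and $\sum_i\mathbb E\,S_i\le B$. A basic optimal solution has at most $n+1$ positive entries, so at most one marginal is random. Replacing that marginal by its largest value shows that $\Phi(x)$ lies between the true worst-case congestions for budgets $B$ and $B+2$.

## 6 Conclusion

We have extended the PRC formulation from affine costs to costs that are nondecreasing and upper semicontinuous in the deviations, over any compact convex set of nonnegative deviations. One redundant budget lowers the worst-case tightness factor from order $\sqrt n$ to order $n^{1/3}$. No valid convex side constraint of polynomial description length can lower that order further.

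Several questions remain open. For general polynomial $N$-methods, our upper and lower bounds on the tightness factor differ by a factor of order $(\log n)^{1/3}$. Our lower bounds rely on sets whose descriptions exceed the resources of the method, so they do not settle what is possible for sets given by a short explicit description. Finally, our results are worst-case guarantees, and we have not tested the formulation numerically.

## Appendix A Proof of Proposition 3.1

We first treat a nonempty finite set $V\subseteq\mathcal U$. For a distribution $\mu$ on $V$ and $v\in V$, let $p_i^\mu(v):=\mu\{w:w_i\ge v_i\}$. For every $t\ge0$,
$$\mu\{v:p_i^\mu(v)\le t\}\le t. \tag{10}$$
Indeed, if this set is nonempty and $v$ is a member with smallest $i$-th coordinate, the set is contained in $\{w:w_i\ge v_i\}$, which has measure at most $t$.

Choose a continuous $\psi:\mathbb R_+\to[0,1]$ that equals $1$ on $[0,\Gamma/n]$ and $0$ from $(\Gamma+\frac12)/n$ onward. Define $T_v(\mu):=\sum_i\psi(p_i^\mu(v))$, which is continuous in $\mu$. By Brouwer's theorem, the map sending $\mu$ to the Euclidean projection of $\mu+T(\mu)$ onto the simplex has a fixed point $\mu$. The optimality condition of the projection, together with (10), gives
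$$T_v(\mu)\le\sum_{w\in V}\mu_wT_w(\mu)\le\Gamma+\tfrac12\qquad\forall v\in V.$$
Let $\beta_i$ be the largest $s$ such that $\mu\{w:w_i\ge s\}\ge\Gamma/n$. Condition (ii) then holds for $W\sim\mu$. If $v_i>\beta_i$, then $\psi(p_i^\mu(v))=1$. Hence each $v\in V$ exceeds $\beta$ in at most $\Gamma$ coordinates.

Now take increasing finite sets $V_r$ whose union is dense in $\mathcal U$, with corresponding pairs $(\beta^r,\mu^r)$. By compactness, along a subsequence, $\beta^r\to\beta$ and $\mu^r$ converges weakly to a distribution $\mu$ on $\mathcal U$.

For $\eta>0$, the closed set $\{\alpha:\alpha_i\ge\beta_i-\eta\}$ has $\mu^r$-measure at least $\Gamma/n$ for large $r$, and hence $\mu$-measure at least $\Gamma/n$. Letting $\eta\to0$ gives condition (ii).

If some point of $\mathcal U$ exceeded $\beta$ in $\Gamma+1$ coordinates, so would a point of some $V_{r_0}$, by density. That point would exceed $\beta^r$ in the same coordinates for large $r$, which is impossible. This gives condition (i). $\square$

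## Appendix B Proof of Proposition 3.4

*Item 1.* If a point of $\mathcal U$ exceeded $\beta$ in $\Gamma+1$ coordinates, a permutation of it would contradict the definition of the support function. This gives condition (i).

Next, average a maximizer of $\alpha_1+\dots+\alpha_{\Gamma+1}$ over the permutations of its first $\Gamma+1$ coordinates. These coordinates then all equal $\beta_1$. A uniformly random permutation of the resulting point satisfies condition (ii).

*Item 2.* Let $V$ be the set of vectors in $\mathcal U^\downarrow$ with at most $\Gamma+1$ nonzero coordinates, each of the form $v_i=m_i2^{-j}$ with $j\in\{0,\dots,\lceil\log_2n\rceil\}$. It can be listed with $n^{O(\Gamma)}$ membership tests.

We use multiplicative weights. Let $\theta:=\Gamma/(4n)$ and $T:=\lceil12n\ln|V|\rceil+1$, and give every $v\in V$ initial weight one. In round $t=1,\dots,T$:

- let $\mu^t$ be the distribution proportional to the weights;
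- let $b_i^t$ be the largest $s$ with $\mu^t\{v:v_i\ge s\}\ge\theta$;
- multiply the weight of each $v$ by $1+c^t(v)/n$, where $c^t(v):=|\{i:v_i>b_i^t\}|$.

Since $\mu^t\{v:v_i>b_i^t\}<\theta$, the total weight grows by a factor of at most $e^\theta$ per round. Since $1+r\ge2^r$ on $[0,1]$, every $v\in V$ satisfies
$$\frac1T\sum_tc^t(v)\le\frac{n\ln|V|/T+n\theta}{\ln2}\le\frac{1/12+\Gamma/4}{\ln2}\le\frac\Gamma2.$$
Let $b_i$ be a median of $b_i^1,\dots,b_i^T$. If $v_i>b_i$, then $v_i>b_i^t$ in at least half of the rounds. Hence each $v\in V$ exceeds $b$ in at most $\Gamma$ coordinates. Likewise, the average $\bar\mu$ of the $\mu^t$ satisfies $\bar\mu\{v:v_i\ge b_i\}\ge\Gamma/(8n)$.

Set $\beta_i:=\min\{m_i,\,2b_i+m_i/n\}$. Suppose that $\alpha\in\mathcal U$ exceeds $\beta$ in $\Gamma+1$ coordinates. Rounding these down to the grid and setting the others to zero gives a point of $V$ that exceeds $b$ in $\Gamma+1$ coordinates. This is impossible, so condition (i) holds.

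Finally, draw $v^1,\dots,v^{16}$ independently from $\bar\mu$, and let $W:=2\sum_jv^j+m/n\in33\,\mathcal U^\downarrow$. Since $\Gamma\le n/2$,
$$\mathbb P(W_i\ge\beta_i)\ge\frac{2\Gamma/n}{1+2\Gamma/n}\ge\frac\Gamma n.$$
Step 4 of the proof of Proposition 3.3 applies with this $W$, and gives $A\in(35\kappa+1)\,\mathcal U^\downarrow$. $\square$

## Appendix C Proof of Proposition 4.2

If $Y$ is a sum of independent random variables in $[0,1]$, then $\mathbb E\,e^Y\le e^{(e-1)\mathbb EY}$, and so
$$\mathbb P(Y>2\,\mathbb EY+d)\le e^{-d}. \tag{11}$$

*Step 1: the instances.* Let $\ell$ and $q$ be positive integers with $dq^2\ell\le n$. Put $k:=dq$ and $J:=2N\le e^d$. By (11), a uniformly random word in $[q]^k$ agrees with a given word in more than $3d$ positions with probability at most $e^{-d}$. We can therefore choose words $P_1,\dots,P_J$ one after another so that any two agree in at most $3d$ positions.

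Label $k\ell q$ of the coordinates by $[k]\times[\ell]\times[q]$. For $j\in[J]$ and $b\in[\ell]^k$, let
$$R(j,b):=\{(a,b_a,P_j(a)):a\in[k]\},\qquad B_j:=\bigcup_bR(j,b).$$
Define
$$\mathcal U^0:=[0,2/\ell]^n+\Big\{v\in[0,1]^n:\sum_iv_i\le d\Big\}.$$
For $\sigma\in([\ell]^k\cup\{\emptyset\})^J$, let $\mathcal U_\sigma$ be the convex hull of $\mathcal U^0$ and the vectors $\mathbf 1_{R(j,\sigma_j)}$ with $\sigma_j\ne\emptyset$.

*Step 2: a single query.* We claim that, for fixed $z$ and $j$ and uniformly random $b$,
$$\mathbb P\big(z^T\mathbf 1_{R(j,b)}>\delta^*(z|\mathcal U^0)\big)\le e^{-d}. \tag{12}$$
Let $\tau$ be the $d$-th largest entry of $z^+$. Then
$$\delta^*(z|\mathcal U^0)=\frac2\ell\sum_iz_i^++d\tau+\sum_i(z_i-\tau)^+.$$
If $\tau=0$, the event in (12) cannot occur. Otherwise, let $Y:=\sum_{i\in R(j,b)}\min\{z_i^+/\tau,1\}$, a sum of $k$ independent variables in $[0,1]$. We have $z^T\mathbf 1_{R(j,b)}\le\tau Y+\sum_i(z_i-\tau)^+$ and $\tau\,\mathbb EY\le\sum_iz_i^+/\ell$. Thus (12) follows from (11).

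*Step 3: the summary is too short.* Say that a query $z$ *exposes* $j$ if $\sigma_j\ne\emptyset$ and $z^T\mathbf 1_{R(j,\sigma_j)}>\delta^*(z|\mathcal U^0)$. Let the oracle break ties by a fixed rule that favors $\mathcal U^0$, and then the smallest $j$. Its answer then depends only on $z$ and on the exposed pairs $(j,\sigma_j)$.

Draw the $\sigma_j$ independently, each equal to $\emptyset$ with probability $1/2$ and uniform on $[\ell]^k$ otherwise. Fix a string of $N$ bits. Run the procedure with this string on $x^j:=\mathbf 1_{B_j}$ for $j=1,\dots,J$, and guess that $\sigma_j\ne\emptyset$ exactly when $\Psi(x^j)\ge k$. The combined run makes at most $M:=2N^2$ queries. Its *pattern* lists, for each $j$, the index of the first query that exposes $j$, or $\infty$ if there is none.

Fix $t\in([M]\cup\{\infty\})^J$. Consider a simulated run in which query $r$ is answered as if $\sigma_j=\emptyset$ for all $j$ with $t_j>r$. Whenever the true pattern is $t$, the two runs coincide.

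In the simulated run, query $r$ depends only on the $\sigma_j$ with $t_j<r$, and the guesses depend only on the $\sigma_j$ with $t_j<\infty$. Reveal the $\sigma_j$ in increasing order of $t_j$. By (12), an index with $t_j<\infty$ is exposed by query $t_j$ with conditional probability at most $e^{-d}/2$. An index with $t_j=\infty$ is guessed correctly with conditional probability $1/2$. Multiplying these bounds and summing over $t$, all guesses are correct with probability at most
$$\Big(\frac{1+Me^{-d}}2\Big)^J\le0.7^{2N}<2^{-N}.$$

By a union bound, there is a $\sigma$ for which every string produces a wrong guess, including the actual summary of $\mathcal U_\sigma$. A tight method cannot err when $\sigma_j\ne\emptyset$, since then $H_1(x^j)\ge k$. Hence, for some $j$ with $\sigma_j=\emptyset$,
$$k\le\Psi(x^j)\le\lambda H_\rho(x^j). \tag{13}$$
For this $j$, every $\alpha\in\mathcal U_\sigma$ can be written as $\alpha'+\alpha''$, with $\alpha'\in[0,2/\ell]^n$, $\alpha''\in[0,1]^n$ and $\sum_{i\in B_j}\alpha_i''\le3d$.

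*Step 4: item 1.* Suppose that $n\ge245d\rho^3\lambda^2$. Take $\ell:=\lceil4\rho\rceil\le5\rho$ and $q:=\lfloor6\rho\lambda\rfloor+1\le7\rho\lambda$, so that $dq^2\ell\le n$. By (9), $\lambda H_\rho(x^j)\le6\rho\lambda d<k$, which contradicts (13).

*Step 5: item 2.* The claim is trivial if $n<d$. Otherwise, let $r:=(n/d)^{1/(2p-1)}$, $\ell:=\lfloor r\rfloor\ge r/2$ and $q:=\lfloor r^{p-1}\rfloor\ge r^{p-1}/2$. Then $dq^2\ell\le n$. Since $|B_j|=k\ell$,
$$H_1(x^j)\le2^{p-1}\big(k\ell(2/\ell)^p+3d\big)\le(2^{3p-2}+3\cdot2^p)\,k\,r^{1-p}\le8^pk\,r^{1-p}.$$
The claim follows from (13) with $\rho=1$.

*Step 6: item 3.* Suppose that $n\ge15d\rho^2\lambda$. Take $\ell:=\lceil4\rho\rceil$ and $k:=\lfloor2\rho\lambda d\rfloor+1\le3\rho\lambda d$, so that $k\ell\le n$. Use a single block $B=[k]\times[\ell]$, with $R(b):=\{(a,b_a):a\in[k]\}$. Inequality (12) holds by the same proof.

Run the procedure on $\mathcal U^0$ and $x:=\mathbf 1_B$. Since $Ne^{-d}<1$, some $R(b)$ is exposed by none of its queries. The same answers are then valid for the convex hull of $\mathcal U^0$ and $\mathbf 1_{R(b)}$, so $\Psi(x)\ge k$. For $\mathcal U^0$, however, (9) gives $\lambda H_\rho(x)\le2\rho\lambda d<k$, a contradiction. $\square$
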